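# Consistency and Robustness of Non-Clairvoyant Scheduling in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Benomar and Perchet determined the best consistency $c(R)=1+\Theta(R^{-2})$ of a deterministic $R$-robust algorithm for non-clairvoyant scheduling with predictions, when the cost is the sum of the completion times. Their algorithm pools all jobs in one budget, and protects this budget by serving every waiting job. We ask whether these two choices remain right for other symmetric norms of the completion times.

Pooling is harmful and unnecessary. It gives unbounded robustness in every $\ell_q$ with $1<q<\infty$, whereas we give one algorithm that is $R$-robust and $c(R)$-consistent in **all** symmetric norms at once. For a single norm, the frontier is either exactly $c(R)$ or polynomially better, and serving a short window of jobs is optimal on every instance, up to a constant factor in $R$. For $\ell_q$, the optimal deterministic consistency is $1+\Theta(R^{-q(q+1)})$. We also determine the randomized rate, which is better by an unbounded factor if and only if $q$ is at most the golden ratio.

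## 1 Introduction

In non-clairvoyant scheduling, one machine processes $n$ jobs preemptively, and the size of a job is revealed when it completes. With known sizes, Shortest Processing Time first (SPT) is optimal. Without them, Round-Robin attains the best competitive ratio for the total completion time, which is $2$ [MPT94].

A learning-augmented algorithm also receives predicted sizes or a predicted order [PSK18, LM22]. Its *consistency* is its competitive ratio on correct predictions, and its *robustness* is its ratio on arbitrary ones. Benomar and Perchet [BP26] proved that the best deterministic consistency at robustness $R>2$ is
$$c(R)=R\Big(1-\Big(1-\frac{R+2}{R^2}\Big)^{\frac R{R+2}}\Big)=1+R^{-2}+O(R^{-3}).$$
Their algorithm $\mathrm{MRC}_R$ maintains a *slack*, which compares the cost already paid with $R$ times the optimum of the work already done. It follows the prediction until the slack is exhausted. It then *hedges*, by also serving all the waiting jobs equally.

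Both features are tailored to the sum. A single slack lets the algorithm spend, at the expense of a few jobs, what it earned on many others. A uniform hedge delays even the jobs at the end of the queue. This raises two questions. *Does the optimal frontier require sacrificing the slowest jobs? And which jobs should a scheduler hedge with?* Symmetric norms make both questions precise. They include the $\ell_q$ norms and the mean completion time of the slowest one percent of the jobs.

### 1.1 Contributions

Throughout, a *norm* is a monotone symmetric norm, and an *objective* $f$ is a choice of a norm on $\mathbb R^n$ for each $n$. Our algorithms use only a predicted order, and our lower bounds hold even with predicted sizes.

For $1<q<\infty$, the robustness of $\mathrm{MRC}_R$ in $\ell_q$ is unbounded (Proposition B.4). Our algorithm *Uniformly Robust Commitment* repairs this at no cost.

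**Theorem 1.1 (All norms at once).** *For every $R>2$, the deterministic algorithm $\mathrm{URC}_R$ is $R$-robust and $c(R)$-consistent for every norm simultaneously.*

Since the sum is a norm, this is the exact frontier for simultaneous guarantees. When only one objective matters, a narrower hedge can do much better. Our second algorithm, *Audit and Commit*, hedges with the next few jobs of the predicted order.

**Theorem 1.2 (One norm, every instance).** *For every objective $f$ and $R\ge1$, the deterministic algorithm $\mathrm{AC}_{18R}$ is $437R$-robust for $f$. Let $A$ be any deterministic algorithm that is $R$-robust for $f$. On every correctly predicted instance, and in every norm, $\mathrm{AC}_{18R}$ costs at most as much as $A$.*

Let $\phi_n(m)$ be the norm of a vector of $\mathbb R^n$ with $m$ ones and $n-m$ zeros. Call $f$ *sum-like* if, for every integer $K\ge2$,
$$\sup\{\phi_n(Km)/\phi_n(m):\ m\ge1,\ n\ge Km\}=K .$$
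The mean of the slowest one percent is sum-like, and $\ell_q$ with $q>1$ is not.

**Theorem 1.3 (Dichotomy).** *If $f$ is sum-like, the best consistency of a deterministic $R$-robust algorithm for $f$ is exactly $c(R)$, for every $R>2$. Otherwise it is $1+O(R^{-2-\eta})$ for some $\eta>0$.*

For $\ell_q$ we obtain tight rates. Let $q_\star=(1+\sqrt5)/2$.

**Theorem 1.4 ($\ell_q$ norms).** *Fix $1\le q<\infty$. As $R\to\infty$, the best consistency of an $R$-robust algorithm for $\ell_q$ is $1+\Theta(\varepsilon)$, where $\varepsilon$ is as follows.*

| | $q<q_\star$ | $q=q_\star$ | $q>q_\star$ |
|---|---|---|---|
| deterministic | $R^{-q(q+1)}$ | $R^{-q(q+1)}$ | $R^{-q(q+1)}$ |
| randomized | $R^{-(2q+1)}$ | $R^{-q(q+1)}(\log R)^{-1/q}$ | $R^{-q(q+1)}$ |

Deterministic algorithms that hedge uniformly have consistency $1+\Omega(R^{-(q+1)})$ (Lemma F.1). In the Euclidean norm they thus lose $\Omega(R^{-3})$, while the optimal loss is $\Theta(R^{-6})$, with or without randomization.

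**Organization.** Section 2 gives the model, Section 3 the algorithms, and Section 4 an outline of the analysis. Section 5 lists open problems. The appendix contains all proofs.

### 1.2 Technical overview

**Superposition.** The guarantees of Theorem 1.1 are convex constraints on a pair consisting of an instance and a schedule. Every sorted instance is a non-negative combination of instances with equal jobs, so it suffices to treat those.

**Audits.** Hedging serves to certify that the optimum is large. We obtain a new certificate each time the cost at risk doubles, by testing that some waiting jobs are long. Every robust deterministic algorithm must pay for comparable certificates.

**Sampling.** A randomized audit tests four jobs of a window instead of all of them. This makes wide windows cheaper, and they beat narrow ones polynomially exactly when $q^2<q+1$.

### 1.3 Related work

**Scheduling with predictions.** The closest work is [BP26]. It follows the time-sharing algorithm of [PSK18], the lower bound of [WZ20] and the improved algorithm of [BCLS25]. Near-optimal trade-offs appear in [LCL26, Ano26], and [TLS27] analyzes whole classes of schedules, with weights. These results concern the (weighted) sum. The analysis of time sharing carries over to all norms, but gives only consistency $1+O(1/R)$. We know of no earlier tight trade-off for the $\ell_q$ norm of completion times with $1<q<\infty$.

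**Norms.** Without predictions, Round-Robin has ratio $(q+1)^{1/q}$ in $\ell_q$ for integer $q$ [MV22]. Norms and convex functions of flow times are studied in [FIKM13, IKM15]. Controlling all norms through sums of largest entries is a standard method [GM06].

**Techniques.** The adversary that ends all unfinished jobs is taken from [WZ20, BP26]. The greedy rule, which is threat-based in the sense of [EFKT01], and the comparison with a target are taken from [BP26]. A cone decomposition is used in [LCL26] to bound robustness. Returning to Round-Robin after an error appears in [WZ20], testing predictions on sampled jobs in [IKQP21, EKMM24, BCLS25], and serving only a fraction of the jobs in [EP12].

## 2 Preliminaries

**Model.** Jobs of sizes $p_1,\dots,p_n>0$ are available at time $0$ and are labelled in the predicted order. The order is correct if $p_1\le\dots\le p_n$. Predicted sizes are correct if they equal $p$. Let $S_j=p_1+\dots+p_j$, with $S_j=0$ for $j\le0$.

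The jobs share a machine of speed $1$. We write $e_j(t)$ for the *elapsed time* of job $j$ (the processing it has received), $C_j$ for its completion time, and $N$ for the number of unfinished jobs. The cost is $f(C)$. A randomized algorithm is evaluated by $\mathbb E f(C)$ against an oblivious adversary.

**Norms.** We drop the index $n$ from $\phi_n$, pad short vectors with zeros, and write $x\wedge t$ for the entrywise minimum. Let $\mathrm{top}_k(x)$ be the sum of the $k$ largest entries of $x\ge0$. By *Ky Fan's dominance theorem* [Fan51], if $\mathrm{top}_k(x)\le \mathrm{top}_k(x')$ for all $k$, then $f(x)\le f(x')$ for every norm.

**The frozen instance.** Let $G_u(e)$ be the sum of all but the $u$ largest entries of $e$. It is a minimum of linear forms with non-negative coefficients, so it is monotone, concave and superadditive. The numbers $G_u(e)$ are the completion times of SPT on sizes $e$, and the $j$-th completion of any schedule is no earlier than that of SPT. Define
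$$\Phi_f(e)=f\big(G_0(e),\dots,G_{n-1}(e)\big),\qquad F_f(t)=f(C\wedge t).$$
Then $\mathrm{OPT}=\Phi_f(p)$. If all jobs ended at time $t$, the cost would be $F_f(t)$ and the optimum $\Phi_f(e(t))$. We write $F_k,\Phi_k$ when $f=\mathrm{top}_k$, and $F,\Phi$ for the sum. Note that $F_k$ grows at rate $\min(N,k)$.

**Results used from [BP26].** The first unfinished job $j$ is *committed*, the other unfinished jobs are *waiting*, and their common elapsed time is the *level*. Let $D=F-R\Phi$. The algorithm $\mathrm{MRC}_R$ runs $j$ alone, unless
$$D=0\quad\text{and}\quad 1+|\{i:e_i>e_j\}|<N/R.\tag{1}$$
In that case it also serves the waiting jobs, at a common rate that keeps $D=0$. We use two facts, for $R>2$.

- **(U)** On $m$ unit jobs, $\mathrm{MRC}_R$ never idles, completes the jobs in order, keeps $D\le0$, and has total completion time at most $c(R)\,m(m+1)/2$ [BP26, Theorems 1.1 and C.1, Lemma D.1].
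- **(L)** Every schedule of $m$ unit jobs, possibly with idling, that satisfies $F\le R\Phi$ at each completion has total completion time at least $(c(R)-o(1))\,m^2/2$ as $m\to\infty$ [BP26, Appendix E.2].

## 3 The algorithms

### 3.1 Uniformly Robust Commitment

We keep $n$ slacks $D_k=F_k-R\Phi_k$. Between two completions, they are functions $D_k(z,v)$ of the elapsed time $z$ of the committed job and of the level $v$, because the current time is the sum of all elapsed times.

> **Algorithm 1: $\mathrm{URC}_R$.** At time $0$ and after each completion:
> 1. If one job remains, run it to completion.
> 2. Otherwise let $(z_0,v_0)$ be the current state, and for $z\ge z_0$ let $V(z)=\min\{v\ge v_0: D_k(z,v)\le0\text{ for all }k\}$.
> 3. Move along the curve $(z,V(z))$ at full machine speed until a job completes.

### 3.2 Audit and Commit

Fix $f$ and a parameter $Q\ge8$. The *blind schedule* runs job $j$ during $[S_{j-1},S_j)$. We call its clock *virtual time*. On this interval the *cost at risk* is $\Lambda(t)=t\,\phi(n-j+1)$.

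For $i\in\mathbb Z$, *checkpoint* $i$ is the first virtual time $t_i$, if any, with $\Lambda(t_i)=Q2^i$. Let $j_i$ be the job running then, and set
$$N_i=n-j_i+1,\qquad x^i=(p_1,\dots,p_{j_i-1},\,t_i-S_{j_i-1}),$$
$$m_i=\min\{m:t_i\phi(m)\ge2^i\},\qquad d_i=\frac{t_i}{2m_i}.$$
The checkpoint is *due* if $\Phi_f(x^i)<2^{i-1}$, that is, if the work of the blind schedule does not yet certify a large optimum. All these quantities depend only on the instance and the predicted order, and are known at virtual time $t_i$.

To *probe* a job to depth $d$ is to run it until its elapsed time is at least $d$. The probe *fails* if the job completes, which happens exactly when its size is at most $d$.

> **Algorithm 2: $\mathrm{AC}_Q$.**
> 1. Simulate the blind schedule. Work already supplied by a probe advances the virtual time but takes no real time.
> 2. At each due checkpoint $i$, pause for an *audit*: probe the $m_i$ jobs following $j_i$ to depth $d_i$.
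> 3. If a probe fails, or a job completes and is smaller than its predecessor, run Round-Robin (equal rates) until the end.

The checkpoints accumulate at time $0$, but the durations of their audits are summable (Lemma C.1), so the schedule is well defined.

**Randomized audits.** For $f=\ell_q$, let
$$\beta=2Q^{-q},\quad B=\Big\lfloor\log_2\frac1{4\beta}\Big\rfloor,\quad \theta=1+q-q^2,\quad \kappa=\Big(\sum_{b=0}^B2^{b\theta}\Big)^{-1/q}\le1.\tag{2}$$
The algorithm $\mathrm{RAC}_Q$ replaces each audit by four independent probes. For each of them, it draws $b\in\{0,\dots,B\}$ with probability $\pi_b=\kappa^q2^{b\theta}$. It then picks one of the $2^bm_i$ jobs following $j_i$ uniformly, and probes it to depth $\kappa2^{-bq}d_i$.

## 4 Overview of the analysis

### 4.1 Reduction to equal jobs

$\mathrm{URC}_R$ is robust by construction. On a correct order, its levels are at most those of any sequence of levels that respects the $n$ slacks at the completion times. We build such a sequence by adding up runs of $\mathrm{MRC}_R$ on equal jobs. In those runs $C_j/j$ is non-increasing, so the early jobs have the largest relative delay. A guarantee for the sum then implies the same guarantee for every $\mathrm{top}_k$.

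### 4.2 The width of a hedge

The following informal computation explains the exponents. Take $n$ jobs of size about $1$, and let $m\approx n/R^q$. Around time $m$, robustness in $\ell_q$ requires a certificate that $\mathrm{OPT}^q\gtrsim m^{q+1}$. If $w\ge m$ jobs are longer than $d$, then $\mathrm{OPT}^q\gtrsim w^{q+1}d^q$. So a window of width $w$ needs depth $d\approx(m/w)^{1+1/q}$. One probe in this window adds about $d\,w^q$ to $\sum_jC_j^q$.

Probing the whole window therefore costs an amount proportional to $w^{q-1/q}$. At $q=1$ all widths tie, and for $q>1$ the narrowest is best. Probing a constant number of jobs costs an amount proportional to $w^{q-1-1/q}$, and this exponent changes sign at $q_\star$.

## 5 Discussion

The curve $c(R)$ is the exact price of robustness for all norms together, and for each sum-like objective alone. Several questions remain.

**Exact curves.** Theorem 1.4 determines rates up to constants depending on $q$. We do not know the exact frontier for any $1<q<\infty$, and we have not optimized the constant in Theorem 1.2.

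**Smoothness.** Audit and Commit abandons the prediction at the first inversion it sees. We do not know whether its guarantees are compatible with a smooth dependence on the prediction error.

**Randomization.** Is there a randomized counterpart of Theorem 1.2 for general norms?

# Appendix: complete proofs

Appendix A collects general facts. Appendices B, C and D prove Theorems 1.1, 1.2 and 1.3. Appendices E and F prove the upper and lower bounds of Theorem 1.4.

## A Preliminaries

**Lemma A.1 (Norm inequalities).** *Let $x\ge0$ and $1\le m\le n$.*

*(a) If $x$ has at most $m$ non-zero entries, then $f(x)\ge\|x\|_1\,\phi(m)/m$.*

*(b) $\phi(m)/m$ is non-increasing in $m$, and $\phi(u)\le(m+u)\,\phi(m)/m$ for $0\le u\le n$.*

*(c) $f(x\wedge t)\le\int_0^t\phi(|\{j:x_j>s\}|)\,ds$.*

*Proof.* For (a), average $x$ over the permutations of $m$ coordinates containing its support. For (b), apply (a) to $0/1$ vectors, and treat $u\le m$ and $u>m$ separately. For (c), apply the triangle inequality to $x\wedge t=\int_0^t\mathbf 1[x>s]\,ds$. ∎

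**Lemma A.2 (Necessity of the invariant; as in [BP26, Lemma E.1]).** *Every run of a deterministic algorithm that is $R$-robust for $f$ satisfies $F_f(t)\le R\,\Phi_f(e(t))$ at all times.*

*Proof.* Keep the prediction, and give each job $j$ that is unfinished at time $t$ the size $e_j(t)+\delta$. The run is unchanged until $t$, so its cost is at least $F_f(t)$. The optimum tends to $\Phi_f(e(t))$ as $\delta\to0$. ∎

**Lemma A.3 (Round-Robin is safe).** *Giving $x>0$ more units to each of the $N$ unfinished jobs, with no completion in between, increases each $F_k$ by strictly less than twice the increase of $\Phi_k$. Hence Round-Robin is $2$-competitive in every norm.*

*Proof.* Let $k'=\min(N,k)$. Then $F_k$ increases by $xNk'$. By superadditivity, $\Phi_k$ increases by at least $x\sum_{u=0}^{k'-1}(N-u)>xNk'/2$. Sum over the intervals between completions and apply Ky Fan's theorem. ∎

## B All norms at once

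**Lemma B.1 (The run).** *$\mathrm{URC}_R$ is well defined and $R$-robust in every norm. On a correct order, it completes the jobs in order, at distinct times.*

*Proof.* Suppose that $v_0\le z_0$ and that all slacks are non-positive when a step begins, as is the case at time $0$. Each $D_k(z,v)$ is convex and piecewise linear. So the states with $z\ge z_0$, $v\ge v_0$ and all $D_k\le0$ form a convex polyhedron. By Lemma A.3, all slacks are strictly negative at $(z_0+x,v_0+x)$ for $x>0$.

It follows that $V$ is finite, convex and piecewise linear. It is minimal at $z_0$, where it equals $v_0$, so it is non-decreasing and the curve can be followed. Moreover $V(z)<v_0+z-z_0\le z$ for $z>z_0$. The assumptions therefore hold at the next step. On a correct order, the level stays strictly below the size of the committed job, so no waiting job completes.

At the end $\mathrm{top}_k(C)\le R\,\Phi_k(p)$ for all $k$, and Ky Fan's theorem gives robustness. ∎

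**Targets.** Let $p,\lambda\in\mathbb R^n$ be non-negative and non-decreasing. For $1\le i\le n$, define
$$T_i=S_i+(n-i)\lambda_i,\qquad X^i=(T_1,\dots,T_i,T_i,\dots,T_i),\qquad e^i=(p_1,\dots,p_i,\lambda_i,\dots,\lambda_i).$$
We call $\lambda$ a *target* for $p$ if, for all $i$ and $k$,
$$\mathrm{top}_k(X^i)\le R\,\Phi_k(e^i)\qquad\text{and}\qquad \mathrm{top}_k(T)\le c(R)\,\Phi_k(p).\tag{3}$$

**Lemma B.2 (Comparison).** *If the order is correct and $\lambda$ is a target for $p$, then $\mathrm{URC}_R$ has $C_i\le T_i$ for all $i$.*

*Proof.* For $i<n$, let $v_i$ be the level at time $C_i$, so that $C_i=S_i+(n-i)v_i$. We show $v_i\le\lambda_i$ by induction, with $v_0=\lambda_0=0$.

By definition, $v_i$ is the least $v\ge v_{i-1}$ with all $D_k(p_i,v)\le0$. We have $\lambda_i\ge\lambda_{i-1}\ge v_{i-1}$. In state $(p_i,\lambda_i)$, the elapsed times are $e^i$, and the truncated completion times are $(C_1,\dots,C_{i-1},T_i,\dots,T_i)\le X^i$. By (3), all slacks are non-positive in this state, so $v_i\le\lambda_i$. Finally $C_n=S_n=T_n$. ∎

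**Lemma B.3 (Equal jobs).** *The instance with $m$ unit jobs has a target.*

*Proof.* For $i<m$, let $\lambda_i$ be the level of $\mathrm{MRC}_R$ at its $i$-th completion. Set $\lambda_0=0$ and $\lambda_m=\lambda_{m-1}$. The completion times of $\mathrm{MRC}_R$ are then $T_i=i+E_i$, where $E_i=(m-i)\lambda_i$.

**Step 1: the slack at a completion.** At time $T_i$,
$$F=\sum_{l<i}T_l+(m-i+1)T_i,\qquad \Phi=\frac{i(i+1)}2+\frac{m+i+1}2E_i .$$
Hence, by (U),
$$D(T_i)=i\,a_i+\sum_{l<i}E_l-b_iE_i\le0,$$
where
$$a_i=m-\frac{(R+1)i+R-1}2,\qquad b_i=\frac{(R+2)i+(R-2)(m+1)}2 .$$
Note that $a_{i+1}\le a_i$ and $b_{i+1}\ge b_i+1>0$.

While job $i$ is committed, the inequality in (1) reads $i<(m-i+1)/R$ and does not change. So once (1) holds, it holds until job $i$ completes. Thus $\lambda_i>\lambda_{i-1}$ implies $D(T_i)=0$.

**Step 2: $T_i/i$ is non-increasing.** If $\lambda_{i+1}=\lambda_i$, then $E_{i+1}\le E_i$. Otherwise $D(T_{i+1})=0$, and Step 1 gives
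$$b_{i+1}\frac{E_{i+1}}{i+1}=a_{i+1}+\frac1{i+1}\sum_{l\le i}E_l\ \le\ a_i+\frac1i\sum_{l<i}E_l+\frac{E_i}i\ \le\ (b_i+1)\frac{E_i}i .$$
In both cases $E_{i+1}/(i+1)\le E_i/i$.

**Step 3: from the sum to $\mathrm{top}_k$.** Fix $i$, and let $Y_l$ be the sum of the $l$ smallest entries of $e^i$. Then $Y_l/l$ is non-decreasing in $l$, and $X^i_l/l$ is non-increasing by Step 2. So $Y_l/X^i_l$ is non-decreasing. Both vectors are sorted, and therefore
$$\frac{\Phi_k(e^i)}{\mathrm{top}_k(X^i)}=\frac{\sum_{l>m-k}Y_l}{\sum_{l>m-k}X^i_l}\ \ge\ \frac{\sum_lY_l}{\sum_lX^i_l}.$$
By (U), the last ratio is at least $1/R$, and at least $1/c(R)$ when $i=m$. This is (3). ∎

*Proof of Theorem 1.1.* The vectors $T$, $X^i$ and $e^i$ are linear in $(p,\lambda)$. The function $\mathrm{top}_k$ is subadditive, $\Phi_k$ is superadditive, and both are positively homogeneous. So the pairs $(p,\lambda)$ satisfying (3) form a convex cone.

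Each vector $(0,\dots,0,1,\dots,1)$ has a target, obtained by prefixing zeros to that of Lemma B.3. Every sorted $p$ is a non-negative combination of these vectors, so it has a target too. Lemma B.2 gives $\mathrm{top}_k(C)\le c(R)\,\Phi_k(p)$ for all $k$, and Ky Fan's theorem gives consistency. Robustness is Lemma B.1. ∎

**Proposition B.4.** *For $R>2$ and $1<q<\infty$, the robustness of $\mathrm{MRC}_R$ in $\ell_q$ is infinite.*

*Proof.* Let $\delta=(R-c(R))/4>0$. For a large integer $k$, let $m=\lceil k^{1-1/q}\rceil$ and $M=\delta k^2/(m+1)=\Theta(k^{1+1/q})$. Take, in this order, $k$ unit jobs, one job of size $M$, and $m$ unit jobs.

Until the $k$-th completion, the run is the one on $k+m+1$ unit jobs. At that time $F\le(c(R)+o(1))k^2/2$ by (U), and $\Phi\ge k^2/2$. So $D\le-(2\delta-o(1))k^2$. Running the long job raises $D$ by at most $(m+1)M=\delta k^2$, so it runs alone to completion. The cost is thus at least $m^{1/q}M$, while $\mathrm{OPT}\le M+(k+m+1)^{1+1/q}=O(M)$. ∎

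## C Audit and Commit

**Lemma C.1 (Checkpoints).** *The following hold for $\mathrm{AC}_Q$ and for $\mathrm{RAC}_Q$.*

*(a) $t_{i+1}\ge2t_i$ and $m_{i+1}\le m_i$.*

*(b) If $i$ is due, then $t_i\phi(1)<2^{i-1}$, $\ 2\le m_i<N_i$, and $2^i\le t_i\phi(m_i)<2^{i+1}$. For $f=\ell_q$, moreover, $m_i\le\beta N_i$ and $2^Bm_i\le N_i/4$, with $\beta$ and $B$ as in (2).*

*(c) If $i$ is due and the order is correct, then $d_i<p_{j_i}$. Hence no probe fails on a correct order.*

*(d) While the simulation is at virtual time $t$, the real time is at most $3t$.*

*Proof.* (a) The function $\Lambda$ is continuous apart from downward jumps, so $t_{i+1}>t_i$ and $N_{i+1}\le N_i$. Now use $t_i=Q2^i/\phi(N_i)$ and $m_i=\min\{m:\phi(m)\ge\phi(N_i)/Q\}$.

(b) We have $t_i\phi(1)\le\Phi_f(x^i)<2^{i-1}$, so $m_i\ge2$. By Lemma A.1(b),
$$t_i\phi(m_i)\le2t_i\phi(m_i-1)<2^{i+1}\le t_i\phi(N_i).$$
For $\ell_q$ we have $m_i=\lceil N_i/Q^q\rceil\ge2$, so $m_i\le2N_i/Q^q$.

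(c) Otherwise all entries of $x^i$ are at most $d_i$. Then $G_u(x^i)\ge t_i-ud_i\ge t_i/2$ for $u<m_i$. So $\Phi_f(x^i)\ge t_i\phi(m_i)/2\ge2^{i-1}$, and $i$ is not due.

(d) Audit $i$ has at most $2m_i$ probes of depth at most $d_i$, so it lasts at most $t_i$. By (a), the audits up to virtual time $t$ last at most $2t$ in total. ∎

A checkpoint is *cleared* if the simulation reaches it and no probe fails there. All checkpoints with $t_i<\min_jp_j$ are cleared. Let $Z$ be the largest $2^i$ such that $i$ is cleared.

**Lemma C.2 (Cost for an arbitrary order).** *Both algorithms satisfy $f(C)\le5\,\mathrm{OPT}+6QZ$.*

*Proof.* Suppose that the simulation stops at real time $\tau$ and virtual time $t$, either at a failed audit during job $j$ or at the completion of job $j$.

We have $p_1\le\dots\le p_{j-1}$. So $f(S_1,\dots,S_{j-1})$ is the optimum of a sub-instance, and is at most $\mathrm{OPT}$. Every checkpoint strictly before $t$ was cleared, so $t\,\phi(n-j+1)\le2QZ$. Lemma C.1(d) gives
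$$f(C\wedge\tau)\le3f(S_1,\dots,S_{j-1})+3t\,\phi(n-j+1)\le3\,\mathrm{OPT}+6QZ .$$
The vector $(C-\tau)^+$ lists the completion times of Round-Robin on the remaining sizes. Its norm is at most $2\,\mathrm{OPT}$ by Lemma A.3. ∎

**Delays on a correct order.** The jobs complete in order, at times $C_j=S_j+\Delta_j$, where $\Delta_j$ is the processing given to later jobs before $C_j$. Consider a probe of one of the $w$ jobs following $j_i$. It contributes at most its depth to $\Delta_j$ for $j_i\le j<j_i+w$, and nothing to the other delays. For $\mathrm{AC}_Q$ and every $r$, this gives
$$\sum_{j\ge r}\Delta_j\le\frac12\sum_{i\in I(r)}t_im_i,\qquad\text{where } I(r)=\{i\text{ due}:j_i+m_i>r\}.\tag{4}$$

The next lemma shows that every robust algorithm incurs delays beyond each audited window.

**Lemma C.3 (Forced delays).** *Let $A$ be deterministic and $R$-robust for $f$, and let $Q=18R$. On a correctly predicted instance, let $S_j+\delta_j$ be the time of the $j$-th completion of $A$, so that $\delta_j\ge0$. For every due checkpoint $i$,*
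$$f\big((\delta_j\wedge t_i)_{j\ge j_i+m_i}\big)\ge6\cdot2^i .$$

*Proof.* Let $e$ be the vector of elapsed times of $A$ at real time $t_i$. Since $t_i<S_{j_i}$, at least $N_i$ jobs are then unfinished. Lemma A.2 gives $\Phi_f(e)\ge t_i\phi(N_i)/R=18\cdot2^i$.

We now bound $\Phi_f(e)$ from above. Let $j_i\le l\le n$, and let $J$ be the set of the first $l$ jobs completed by $A$. The $l$-th completion occurs after $t_i$, so
$$\sum_{j\in J}p_j+\sum_{j\notin J}e_j\le S_l+\delta_l .$$
The $\min(k,l)$ largest jobs of $J$ have total size at least $S_l-S_{l-k}$. Discarding them shows that $G_k(e)\le S_{l-k}+\delta_l$.

Take $k=2u+1$ and $l=j_i+u$. Since $S_{j_i-1-u}\le G_u(x^i)$ and $G_k(e)\le t_i$,
$$G_{2u+2}(e)\le G_{2u+1}(e)\le G_u(x^i)+\min(\delta_{j_i+u},t_i).$$
When $j_i+u>n$, the same bound holds with $\delta_{j_i+u}=0$, because $G_{2u+1}(e)\le S_{n-2u-1}\le S_{j_i-1-u}$. Splitting the indices of $G$ into zero, the odd ones and the positive even ones yields
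$$18\cdot2^i\le t_i\phi(1)+2\Phi_f(x^i)+2f\big((\delta_j\wedge t_i)_{j\ge j_i}\big).$$
As $i$ is due, the first two terms add up to at most $\frac32\cdot2^i$. So the last norm is at least $8\cdot2^i$. Deleting its first $m_i$ entries loses at most $t_i\phi(m_i)<2\cdot2^i$. ∎

*Proof of Theorem 1.2.* **Step 1: robustness.** Let $i$ be cleared. If it is not due, then $\mathrm{OPT}\ge\Phi_f(x^i)\ge2^{i-1}$. If it is due, then $m_i$ jobs are longer than $d_i$, and by Lemma A.1(a),
$$\mathrm{OPT}\ge f(d_i,2d_i,\dots,m_id_i)\ge t_i\phi(m_i)/4\ge2^i/4 .$$
So $Z\le4\,\mathrm{OPT}$, and $\mathrm{AC}_Q$ is $(5+24Q)$-robust by Lemma C.2. For $Q=18R$ this is at most $437R$.

**Step 2: comparison with $A$.** Fix $r$, and let
$$u(s)=|\{j\ge r:\delta_j>s\}|,\qquad \Psi(t)=\int_0^t\phi(u(s))\,ds .$$
By Lemmas C.3 and A.1(c), $\Psi(t_i)\ge6\cdot2^i$ for all $i\in I(r)$.

Let $I\subseteq I(r)$ be finite. For $i\in I$, let $i'$ be its predecessor in $I$, with $t_{i'}=2^{i'}=0$ if there is none. The weights $g_i=m_i/\phi(m_i)$ are non-increasing in $i$, by Lemmas C.1(a) and A.1(b). With sums over $i\in I$,
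$$\begin{aligned}\sum t_im_i&\le2\sum2^ig_i\le4\sum\big(2^i-2^{i'}\big)g_i\le\frac23\sum\big(\Psi(t_i)-\Psi(t_{i'})\big)g_i\\&\le\frac23\sum\int_{t_{i'}}^{t_i}\big(m_i+u(s)\big)\,ds\le\frac23\Big(\sum t_im_i+\sum_{j\ge r}\delta_j\Big).\end{aligned}$$
The first inequality is Lemma C.1(b), the third is summation by parts, and the fourth is Lemma A.1(b).

Thus $\frac12\sum_{i\in I}t_im_i\le\sum_{j\ge r}\delta_j$. Since $I$ was arbitrary, (4) gives $\sum_{j\ge r}\Delta_j\le\sum_{j\ge r}\delta_j$ for every $r$. Both $S+\Delta$ and $S+\delta$ are sorted, so Ky Fan's theorem applies. ∎

## D The dichotomy

Let $h_i=j_i+\lceil N_i/2\rceil-1$ be the median unfinished job at checkpoint $i$.

**Lemma D.1 (Narrow audits are cheap).** *Suppose that the order is correct, and that $m_i\le\beta N_i$ at all due checkpoints, for some $\beta>0$. For all weights $0\le\omega_1\le\dots\le\omega_n$,*
$$\sum_{i\text{ due}}t_im_i\,\omega_{h_i}\le16\beta^2\sum_j\omega_jS_j .$$

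*Proof.* At least $N_i/2$ indices satisfy $j\ge h_i$, so $m_i\omega_{h_i}\le2\beta\sum_{j\ge h_i}\omega_j$. For such $j$, Lemma C.1(c) gives $S_j\ge N_id_i/2\ge t_i/(4\beta)$. The times $t_i$ at least double, so for fixed $j$ their sum over the due $i$ with $h_i\le j$ is at most $8\beta S_j$. Exchanging the two sums proves the claim. ∎

*Proof of Theorem 1.3.* **Case 1: $f$ is not sum-like.** There are $K\ge2$ and $\alpha\in(0,1)$ such that $\phi(Km)\le K^\alpha\phi(m)$ whenever $Km\le n$. At a due checkpoint, let $a$ be the largest integer with $K^am_i\le N_i$. By Lemmas C.1(b) and A.1(b),
$$\tfrac Q2\,\phi(m_i)\le\phi(N_i)\le K\phi(K^am_i)\le K(N_i/m_i)^\alpha\phi(m_i).$$
So Lemma D.1 applies with $\beta=(2K/Q)^{1/\alpha}$.

For large $Q$ we have $\beta\le1/4$, and then $h_i\ge r$ for all $i\in I(r)$. Taking $\omega_j=\mathbf 1[j\ge r]$ and using (4) gives $\sum_{j\ge r}\Delta_j\le8\beta^2\sum_{j\ge r}S_j$. By Ky Fan's theorem, $\mathrm{AC}_Q$ is $(1+8\beta^2)$-consistent. With $Q=(R-5)/24$ it is $R$-robust, and its consistency is $1+O(R^{-2/\alpha})$.

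**Case 2: $f$ is sum-like.** Theorem 1.1 gives the upper bound. For the lower bound, fix $R'>R$ and a large $K$. Choose $n$ and $m$ such that $M=Km\le n$ and $\phi(M)\ge(K-1)\phi(m)$. Scale $f$ so that $\phi(M)=M$, and let $\gamma=K/(K-1)$. By Lemma A.1, every $x\ge0$ with at most $M$ non-zero entries satisfies
$$\|x\|_1\le f(x)\le\gamma\big(\|x\|_1+m\|x\|_\infty\big).\tag{5}$$

Run a deterministic $R$-robust algorithm, with correct predictions, on $M$ unit jobs and $n-M$ jobs of size $1/(n\phi(n))$. Placing the small jobs before any schedule of the others adds at most $1$ to its cost.

Consider a time at which a unit job completes. Let $F$ and $\Phi$ refer to the sum objective on the unit jobs alone, and let $W\in[1,M]$ be their total elapsed time. Then $F\ge\sum_{j\le M}\min(j,W)\ge MW/2$, so $1\le mW\le2F/K$. By Lemma A.2 and (5),
$$F\le R\big(\gamma(\Phi+mW)+1\big)\le R\gamma\,(\Phi+4F/K).$$
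For large $K$ this implies $F\le R'\Phi$.

By (L) and (5), the cost is at least $(c(R')-o(1))M^2/2$ as $K\to\infty$. By (5) again, $\mathrm{OPT}\le(1+o(1))M^2/2$. So the consistency is at least $c(R')$. Letting $R'\downarrow R$ finishes the proof. ∎

## E Upper bounds for $\ell_q$

From here on $f=\ell_q$, the parameters are those of (2), and implied constants depend only on $q$.

**Lemma E.1 (Consistency).** *On a correct order, every run of $\mathrm{RAC}_Q$ costs at most $(1+36^q\kappa\beta^{q+1})\,\mathrm{OPT}$. The same holds for $\mathrm{AC}_Q$ with $1$ in place of $\kappa$.*

*Proof.* Audit $i$ has at most $2m_i$ probes. Each lies in a window of some width $w=2^bm_i\le N_i/4$ and has depth $\kappa2^{-bq}d_i$. For $\mathrm{AC}_Q$, read $b=0$ and $\kappa=1$.

Let $j_i\le j<j_i+w$. By Lemma C.1(c), $S_j\le t_i+wp_j\le3wp_j$. There are at least $N_i/4$ jobs from $j$ to $h_i$, so $p_j\le4S_{h_i}/N_i$. Hence $S_j\le12\cdot2^b\beta S_{h_i}$. The contribution of this probe to $\sum_j\Delta_jS_j^{q-1}$ is therefore at most
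$$\kappa2^{-bq}d_i\cdot2^bm_i\cdot\big(12\cdot2^b\beta S_{h_i}\big)^{q-1}=\frac{\kappa t_i}2\big(12\beta S_{h_i}\big)^{q-1}.$$
Summing over the probes and applying Lemma D.1 with $\omega_j=S_j^{q-1}$,
$$\sum_j\Delta_jS_j^{q-1}\le16\cdot12^{q-1}\kappa\beta^{q+1}\,\mathrm{OPT}^q .$$
Since $C_j\le3S_j$ by Lemma C.1(d), we have $C_j^q\le S_j^q+q3^{q-1}\Delta_jS_j^{q-1}$. We conclude using $(1+qx)^{1/q}\le1+x$. ∎

**Lemma E.2 (Robustness).** *$\mathrm{RAC}_Q$ is $(5+192Q)$-robust.*

*Proof.* **Step 1: a layer bound.** Let $n_s=|\{j:p_j>s\}|$, so that $G_u(p)=\int_0^\infty(n_s-u)^+ds$. A non-increasing function $g\ge0$ satisfies $\int_0^sg\ge s\,g(s)$, and hence $(\int g)^q\ge\int g(s)^q\,d(s^q)$. Applying this to each $G_u(p)$ and summing over $u$,
$$\mathrm{OPT}^q\ge\frac1{q+1}\int_0^\infty n_s^{q+1}\,d(s^q).\tag{6}$$

**Step 2: one audit.** Let $i$ be due, and let $s_b=\kappa2^{-bq}d_i$. Let $\rho_b$ be the fraction of the $2^bm_i$ jobs following $j_i$ that are longer than $s_b$. One probe succeeds with probability $\rho=\sum_b\pi_b\rho_b$.

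The intervals $(s_b/2,s_b]$ are disjoint. Each has $d(s^q)$-measure at least $s_b^q/2$, and $n_s\ge\rho_b2^bm_i$ on it. Also
$$(2^bm_i)^{q+1}s_b^q=\pi_b\,m_i(t_i/2)^q\ge\pi_b\,2^{(i-1)q}.$$
By (6), Jensen's inequality, and the bounds $2(q+1)\le4^q$ and $\rho^{q+1}\ge\rho^{2q}$,
$$\mathrm{OPT}^q\ge\frac{2^{(i-1)q}}{2(q+1)}\sum_b\pi_b\rho_b^{q+1}\ge\Big(\frac{2^i\rho^2}8\Big)^q .$$

**Step 3: all audits.** Let $Y=8\,\mathrm{OPT}$. By Step 2, a due checkpoint $i$ is cleared with probability at most $\rho^4\le\min(1,Y/2^i)^2$. If $i$ is not due, then $Y\ge2^i$ and the same bound is trivial. So
$$\mathbb E Z\le\sum_{i\in\mathbb Z}2^i\min(1,Y/2^i)^2\le4Y=32\,\mathrm{OPT},$$
and Lemma C.2 gives the claim. ∎

*Proof of the upper bounds in Theorem 1.4.* Take $Q=(R-5)/192$, so that both algorithms are $R$-robust. Then $\beta^{q+1}=\Theta(R^{-q(q+1)})$ and $2^B=\Theta(R^q)$. The exponent $\theta$ is positive, zero or negative according as $q<q_\star$, $q=q_\star$ or $q>q_\star$. In these three cases, $\kappa$ has order
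$$R^{-\theta},\qquad(\log R)^{-1/q},\qquad1.\tag{7}$$
Lemma E.1 and the identity $q(q+1)+\theta=2q+1$ give the stated bounds. ∎

## F Lower bounds for $\ell_q$

The algorithms in this section receive predicted sizes. Since these can be sorted, the bounds also apply to predicted orders. The deterministic bound adapts the argument of [WZ20].

**Lemma F.1 (Deterministic algorithms).** *Every deterministic $R$-robust algorithm has consistency $1+\Omega(R^{-q(q+1)})$. Suppose also that it hedges uniformly: on equal jobs, until the first completion, all jobs but the most advanced one have the same elapsed time. Then its consistency is $1+\Omega(R^{-(q+1)})$.*

*Proof.* Take $n=\lceil2R^q\rceil$ correctly predicted unit jobs, so that $\mathrm{OPT}^q\le n^{q+1}$. Let $G_u=G_u(e(1))$. No job completes before time $1$, so Lemma A.2 gives $\sum_{u\ge0}G_u^q\ge n/R^q\ge2$. As $G_0\le1$, we get $\sum_{u\ge1}G_u^q\ge1$.

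The $u$-th completion occurs no earlier than $u+G_u$. Hence
$$\sum_jC_j^q\ge\sum_{u=1}^n(u+G_u)^q\ge\mathrm{OPT}^q+1,$$
which proves the first claim.

With a uniform level $v$ at time $1$, we have $G_u=(n-u)v$ for $u\ge1$, so $v\ge n^{-1-1/q}$. Then $\sum_jC_j^q-\mathrm{OPT}^q\ge\sum_uqu^{q-1}(n-u)v=\Omega(n^{q+1}v)$, which proves the second. ∎

**Lemma F.2 (Randomized algorithms).** *Let $n=\lceil(6R)^q\rceil$ and $\mu=1/\Phi_f\big((j^{-q})_{j\le n}\big)\le1$. Every randomized $R$-robust algorithm has consistency $1+\Omega(\mu\,n^{-(q+1)})$.*

*Proof.* Fix the prediction $y_j=2-1/j$. We compare the instance $y$ with the instance $p$ given by $p_1=1$ and $p_j=\mu j^{-q}$ for $j\ge2$. Let $\mathcal E$ be the event that, in the run on $y$, some job $j\ge2$ has $e_j(1)\ge p_j$.

**Step 1: robustness forces $\mathcal E$.** By the choice of $\mu$, SPT on the jobs $j\ge2$ of $p$ costs at most $1$, and in particular ends by time $1$. Appending job $1$ shows that $\mathrm{OPT}(p)\le3$. Outside $\mathcal E$, the run on $p$ with the same random bits has no completion before time $1$, so it costs at least $n^{1/q}\ge6R$. Therefore $\mathbb P(\mathcal E)\ge1/2$.

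**Step 2: $\mathcal E$ is costly on $y$.** Let $j$ witness $\mathcal E$, and let $S_u=y_1+\dots+y_u\ge u$. We claim that, for $u\le j/2$, the $u$-th completion occurs no earlier than $S_u+p_j$.

- If $j$ is not among the first $u$ completed jobs, it has received at least $p_j$ in addition to their work.
- If it is, their total size is at least $S_{u-1}+y_j=S_u+\frac1u-\frac1j\ge S_u+\frac1j\ge S_u+p_j$.

So, on $\mathcal E$,
$$\sum_lC_l^q-\mathrm{OPT}(y)^q\ \ge\ p_j\sum_{u\le j/2}qu^{q-1}\ \ge\ p_j\lfloor j/2\rfloor^q\ \ge\ 3^{-q}\mu .$$
Since $\mathrm{OPT}(y)^q\le2^qn^{q+1}$, the ratio on $\mathcal E$ is $1+\Omega(\mu n^{-(q+1)})$. Outside $\mathcal E$ it is at least $1$. ∎

*Proof of the lower bounds in Theorem 1.4.* Lemma F.1 gives the deterministic row. In Lemma F.2, $n^{-(q+1)}=\Theta(R^{-q(q+1)})$, and
$$\mu^{-q}=\sum_{u=1}^n\Big(\sum_{j=u}^nj^{-q}\Big)^q .$$
For $q=1$ this equals $n$. For $q>1$ the inner sum is at most $\frac q{q-1}u^{1-q}$, so $\mu^{-q}=O\big(\sum_{u\le n}u^{\theta-1}\big)$. In each of the three cases, $\mu$ is therefore at least a constant times the corresponding quantity in (7). This matches the upper bounds. ∎
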